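\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BL}{\mathbb{L}}
\newcommand{\BU}{\mathbb{U}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\BW}{\mathbb{W}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
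\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\T}{\textnormal{T}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Complexity of the spectral norm and nuclear norm of tensors with fixed slice rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral norm and the nuclear norm are easy for matrices and NP-hard for tensors of order three. Hu, Jiang and Li showed that both are computable in polynomial time if one dimension of the tensor is fixed. We show that the spectral norm needs no small dimension: it is computable in deterministic polynomial time if the slice rank is fixed. No decomposition has to be supplied, and the exponent is linear in the slice rank. This is the exact location of the transition, in that the spectral norm is NP-hard on every class of unbounded slice rank that is closed under scaling, orthogonal transformations and taking subtensors. We prove such a dichotomy for every order. The nuclear norm turns out to behave differently from its dual. For order three tensors of fixed slice rank it has a polynomial-time approximation scheme, but it is NP-hard already for slice rank at most $37$, where it has no fully polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
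\end{abstract}

\section{Introduction}

Many quantities that the singular value decomposition delivers for a matrix are NP-hard to compute for a tensor of order three~\cite{HL13}. It is therefore natural to ask how far a tensor may be from a matrix before the difficulty sets in. Hu, Jiang and Li~\cite{HJL22} studied this question for the spectral norm and the nuclear norm in terms of the dimensions of the tensor. Here we study it in terms of the structure of the tensor.

The spectral norm of $\TT\in\R^{\ell\times m\times n}$ is
$$
\|\TT\|_\sigma:=\max\{\TT(\bx,\by,\bz):\|\bx\|=\|\by\|=\|\bz\|=1\},\quad\mbox{where } \TT(\bx,\by,\bz):=\langle\TT,\bx\otimes\by\otimes\bz\rangle,
$$
and likewise for higher orders. It is NP-hard in general~\cite{HLZ10}. Indeed, as Nesterov~\cite{N03} observed, the Motzkin--Straus theorem gives
\begin{equation}\label{eq:clique}
\max_{\|\bu\|=1}\sum_{ij\in E}u_iu_ju_{ij}=\sqrt{\tfrac{2}{27}\left(1-\tfrac1\omega\right)}
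\end{equation}
for a graph with edge set $E$ and clique number $\omega$, where $\bu$ is indexed by vertices and edges. By Banach's theorem (see~\cite{FL18}) the left side is the spectral norm of a symmetric tensor. Hence there is no fully polynomial-time approximation scheme (FPTAS) unless $\mathrm{P}=\mathrm{NP}$.

The main theorem of~\cite{HJL22} is that $\|\TT\|_\sigma$ is computable in polynomial time for fixed $\ell$. It uses Barvinok's test for quadratic systems~\cite{B93}, at $(\ell+m+n)^{O(\ell^2)}$ operations per bisection step, and it extends to higher orders when all but two dimensions are fixed. We replace $\ell$ by the \emph{slice rank}~\cite{T16}. This is the least $r=r_1+r_2+r_3$ such that
\begin{equation}\label{eq:slice}
\TT(\bx,\by,\bz)=\sum_{i=1}^{r_1}(\ba_i^{\T}\bx)(\by^{\T}A_i\bz)+\sum_{j=1}^{r_2}(\bb_j^{\T}\by)(\bx^{\T}B_j\bz)+\sum_{k=1}^{r_3}(\bc_k^{\T}\bz)(\bx^{\T}C_k\by)
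\end{equation}
for some real vectors and matrices. Always $r\le\min\{\ell,m,n\}$, and the setting of~\cite{HJL22} is that of $r_2=r_3=0$. The gap can be arbitrarily large. For example, $x_1\by^{\T}\bz+y_1\bx^{\T}\bz+z_1\bx^{\T}\by$ has slice rank at most three, while none of its three dimensions can be reduced by a change of basis.

We show that the spectral norm is computable in polynomial time for fixed $r$, with exponent $O(r)$, from the entries of $\TT$ alone (Theorem~\ref{thm:snorm}). For order $d$ the relevant parameter is the least number of terms in an expression of $\TT$ as a sum of outer products of matrices and vectors, where each term may group the modes in its own way. We call it the \emph{pair rank}. It belongs to the family of ranks studied by Karam~\cite{K22} and equals the slice rank for $d=3$. On any class closed under scaling, orthogonal transformations and taking subtensors, the spectral norm is polynomial-time computable if the pair rank is bounded, and NP-hard otherwise (Theorem~\ref{thm:dichotomy}).

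The nuclear norm $\|\TT\|_*:=\max\{\langle\TT,\Z\rangle:\|\Z\|_\sigma\le1\}$ is the dual norm. Its unit ball is the convex hull of the unit rank-one tensors. On a whole tensor space the two norms are polynomial-time interreducible~\cite{FL16}, so the nuclear norm is NP-hard in general~\cite{FL18} and tractable for fixed $\ell$~\cite{HJL22}. Later work includes approximation algorithms~\cite{HHJL23,BM26} and nuclear norm minimization under linear constraints~\cite{CZJ26}. We show that the two norms differ in complexity at fixed slice rank. There the nuclear norm has a polynomial-time approximation scheme (PTAS) by Theorem~\ref{thm:ptas}, but it is NP-hard by Theorem~\ref{thm:hard}. We are not aware of earlier results on the complexity of either norm at fixed slice rank.

Two ingredients come from earlier work. The first is the algorithm of Grigoriev and Pasechnik~\cite{GP05}. It quickly yields the spectral norm once a short rational decomposition is known; in particular, using it in place of Barvinok's test already lowers the exponent of~\cite{HJL22} to $O(\ell)$. The second is the idea of extracting a decomposition from a polynomial that vanishes on all restrictions of a tensor, due to Draisma~\cite{D19} and Bik, Draisma and Eggermont~\cite{BDE19}; see also the universality theorems of~\cite{KZ20,BDDE22}. We apply this idea to a determinant that can be found greedily.

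Section~\ref{sec:poly} treats the spectral norm. Section~\ref{sec:ptas} gives the PTAS for the nuclear norm and Section~\ref{sec:hard} the hardness result. Section~\ref{sec:end} lists what remains open.

\section{Polynomial-time complexity}\label{sec:poly}

Vectors are written in boldface, matrices in capitals and tensors in calligraphic letters. A norm with no subscript is Euclidean. We identify a tensor with its multilinear form. A \emph{contraction} is obtained by fixing some arguments, the free ones being marked by $\bullet$. For matrices $A_k$, the \emph{restriction} $\TT(A_1,\dots,A_d)$ is the form $\TT(A_1\bx_1,\dots,A_d\bx_d)$. A restriction increases neither the pair rank nor the rank of any flattening. If all $\|A_k\|_\sigma\le1$, it does not increase the spectral or nuclear norm either.

An input tensor is a full array of rational numbers, with $L$ bits in total and with dimensions summing to $N$. Ranks are taken over $\R$, and all algorithms are deterministic. As in~\cite{HJL22}, a norm is \emph{computed in polynomial time} if it is found within an error $\epsilon$ in time polynomial in $L$ and $\ln\frac1\epsilon$. An FPTAS achieves relative error $\epsilon$ in time polynomial in $L$ and $\frac1\epsilon$. A PTAS does so in time polynomial in $L$ for each fixed $\epsilon$.

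We use the following form of~\cite[Theorem 1.2 and Remark 1.3]{GP05}.

\begin{theorem}[Grigoriev and Pasechnik]\label{thm:gp}
Let $Q_1,\dots,Q_k$ be integer polynomials of degree at most two in $n$ variables, and let $F$ be an integer polynomial of degree at most $D$ in $k$ variables. In time $(Dn)^{O(k)}$ times a polynomial in the bit size, one can decide whether $F(Q_1,\dots,Q_k)$ has a real zero and, if so, compute an algebraic representation of one. This zero can be approximated within $\epsilon$ in time polynomial in the size of the representation and $\ln\frac1\epsilon$.
\end{theorem}

To find a decomposition, we first identify what obstructs one. Call a tensor of order $d\ge3$ \emph{$p$-universal} if, after some permutation of its modes, there are vectors $\bx_1,\dots,\bx_p$, $\by_1,\dots,\by_p$ and $\bw_4,\dots,\bw_d$ for which the $p^2$ vectors
\begin{equation}\label{eq:fibres}
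\bv_{ij}=\TT(\bx_i,\by_j,\bullet,\bw_4,\dots,\bw_d),\qquad 1\le i,j\le p,
\end{equation}
are linearly independent.

\begin{lemma}\label{thm:universal}
(i) A tensor of pair rank at most $r$ is not $(r+1)$-universal.

(ii) Let $\TT$ be $(n+1)$-universal, with its modes ordered as in~\eqref{eq:fibres}. For every $\CS\in\R^{n\times n\times n\times1\times\dots\times1}$ there are $\lambda>0$ and matrices $A_k$ with orthonormal columns such that $\TT(A_1,\dots,A_d)=\lambda\CS$.
\end{lemma}
\begin{proof}
(i) Once $\bw_4,\dots,\bw_d$ are fixed, each term of a decomposition has one of the three forms in~\eqref{eq:slice}. For a single such term the vectors~\eqref{eq:fibres} span at most $p$ dimensions. For $\TT$ and $p=r+1$ they therefore span at most $rp<p^2$ dimensions.

(ii) The $\bx_i$ are independent, so are the $\by_j$, and the $\bw_k$ are nonzero. Independence of~\eqref{eq:fibres} survives changes of basis, so we may take each of these families orthonormal. Let $A_1=(\bx_1,\dots,\bx_n)$, $A_2=(\by_1,\dots,\by_n)$ and $A_k=\bw_k$ for $k\ge4$. Let $\BV$ be the span of the $\bv_{ij}$ with $i,j\le n$. There is a matrix $C$ with $n$ columns in $\BV$ such that $C^{\T}\bv_{ij}=(s_{ijk})_{k=1}^n$ for $i,j\le n$. As $\dim\BV^\perp\ge2n+1$, there is also a matrix $C'$ with $n$ orthonormal columns in $\BV^\perp$. For small $\lambda>0$, take $A_3=\lambda C+C'(I-\lambda^2C^{\T}C)^{1/2}$.
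\end{proof}

The key step is an algorithmic converse of part (i).

\begin{lemma}\label{thm:decomp}
There is a function $g$ such that every tensor $\TT$ of order $d\ge3$ that is not $p$-universal has pair rank at most $g(d,p)$. If $\TT$ is rational, a rational decomposition of this length can be found in time $f(d,p)L^{O(1)}$ for some function $f$. For $d=3$ it has the form~\eqref{eq:slice} with $r_1,r_2\le p$ and $r_3\le p^2$.
\end{lemma}
\begin{proof}
We maintain integer vectors $\bx_i,\by_j,\bw_k$ as in~\eqref{eq:fibres}, a set $\Omega\subseteq\{1,\dots,p\}^2$ of size $\rho$, and integer vectors $\bz_1,\dots,\bz_\rho$, such that
$$
G=\big(\TT(\bx_i,\by_j,\bz_k,\bw_4,\dots,\bw_d)\big)_{(i,j)\in\Omega,\ 1\le k\le\rho}
$$
is nonsingular. Initially all vectors are zero and $\rho=0$, with $\det G=1$.

Since $\TT$ is not $p$-universal, there is a pair $(i_0,j_0)\notin\Omega$. Take variable vectors $\bu_1,\dots,\bu_d$. Border $G$ by a row for $(i_0,j_0)$ and a column for $\bz_{\rho+1}=\bu_3$, and substitute throughout
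\begin{equation}\label{eq:update}
\bx_{i_0}\leftarrow\bx_{i_0}+\bu_1,\qquad \by_{j_0}\leftarrow\by_{j_0}+\bu_2,\qquad \bw_k\leftarrow\bw_k+\bu_k\quad(k\ge4).
\end{equation}
Let $D(\bu_1,\dots,\bu_d)$ be the resulting determinant, and let $D_1$ be its part of degree exactly one in every $\bu_k$. Each entry is a sum of at most $2^{d-1}$ contractions of $\TT$. The full form $\TT(\bu_1,\dots,\bu_d)$ occurs only in the new corner entry, whose cofactor has constant term $\det G$. Hence
\begin{equation}\label{eq:identity}
D_1=\det G\cdot\TT(\bu_1,\dots,\bu_d)+D_2,
\end{equation}
where $D_2$ is a linear combination of products of contractions of order less than $d$, each product using every $\bu_k$ exactly once. The number of products is bounded in terms of $d$ and $p$.

Suppose that $D_1\neq0$. Then it is nonzero at some standard basis vectors $\be_{i_1},\dots,\be_{i_d}$. The polynomial $D(t_1\be_{i_1},\dots,t_d\be_{i_d})$ is thus nonzero. It has degree at most $p^2$ in each $t_k$, so it is nonzero at a point of $\{1,\dots,p^2+1\}^d$. Carry out~\eqref{eq:update} with these values $\bu_k=t_k\be_{i_k}$ and keep the new row and column. This increases $\rho$, so it happens fewer than $p^2$ times.

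Eventually $D_1=0$, and then $\TT=-D_2/\det G$. A contraction of order at least three is again not $p$-universal. We decompose those occurring in $D_2$ by induction on $d$ and multiply out. The supports and entries of all maintained vectors are bounded in terms of $d$ and $p$, which gives the running time.

For $d=3$, the factor containing $\bu_3$ in a product of $D_2$ is $\TT(\bx_i,\bu_2,\bu_3)$, $\TT(\bu_1,\by_j,\bu_3)$ or $\TT(\bx_i,\by_j,\bu_3)$. Grouping the products by this factor gives at most $p$, $p$ and $p^2$ terms of the three kinds.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:snorm}
For fixed $d$ and $r$, the spectral norm of an order $d$ tensor $\TT$ of pair rank at most $r$ can be computed in polynomial time, and $\|\TT\|_\sigma\ge\alpha$ can be decided exactly in polynomial time for rational $\alpha$. For an order three tensor of slice rank at most $r$, an error $\epsilon$ is achieved in time
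$$
f(r)\,N^{O(r)}\left(L+\ln\tfrac1\epsilon\right)^{O(1)}
$$
for some function $f$.
\end{theorem}
\begin{proof}
Let $p=r+1$. Lemmas~\ref{thm:universal} and~\ref{thm:decomp} provide a rational decomposition with $h\le g(d,p)$ terms. For $\alpha\ge0$, we have $\|\TT\|_\sigma\ge\alpha$ if and only if
\begin{equation}\label{eq:system}
\big(\TT(\bx_1,\dots,\bx_d)-\alpha\big)^2+\sum_{k=1}^d\big(\|\bx_k\|^2+s_k^2-1\big)^2=0
\end{equation}
has a real solution. The left side is a polynomial of degree at most $2d$ in at most $d(h+1)$ polynomials of degree at most two. After clearing denominators, Theorem~\ref{thm:gp} decides~\eqref{eq:system} with exponent $O(dh)$. Bisection on $\alpha$ proves the first statement.

For $d=3$ we have $h=O(r^2)$ so far, and we now shorten the decomposition. Let $P$ and $Q$ be the orthogonal projections onto the orthogonal complements of the $\ba_i$ and of the $\bb_j$ found by Lemma~\ref{thm:decomp}. Then
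$$
\TT=\TT(I-P,I,I)+\TT(P,I-Q,I)+\TT(P,Q,I).
$$
The first two summands have explicit decompositions with at most $p$ terms each. The last has slice rank at most $r$, and its mode-3 flattening has rank at most $p^2$. Repeat this step on the last summand twice, with each of the other modes in the role of the third. We obtain $\TT=\TT_0+\mathcal{R}$, where $\TT_0$ is given with at most $6p$ terms, and $\mathcal{R}$ has slice rank at most $r$ and all three flattening ranks at most $p^2$.

Gaussian elimination gives $\mathcal{R}=\mathcal{R}_0(H_1,H_2,H_3)$, where each $H_k$ is rational with at most $p^2$ rows and full row rank. Then $\mathcal{R}_0$ is a restriction of $\mathcal{R}$, so it has slice rank at most $r$. For each $(r_1,r_2,r_3)$ with sum $r$, the identity~\eqref{eq:slice} for $\mathcal{R}_0$ is a system of quadratic equations whose size depends only on $r$. One of these systems is solvable. By Theorem~\ref{thm:gp} we find a solution and round it to rationals. In time $f(r)(L+\ln\frac1\epsilon)^{O(1)}$ this yields a tensor $\TT'$ with $\|\TT-\TT'\|\le\epsilon/2$ and a rational decomposition with at most $7r+6$ terms. Now apply the bisection to $\TT'$, with error $\epsilon/2$.
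\end{proof}

A tensor of size $\ell_1\times\dots\times\ell_{d-2}\times m\times n$ has pair rank at most $\prod_k\ell_k$, so Theorem~\ref{thm:snorm} contains the polynomial-time results of~\cite{HJL22} for the spectral norm in all orders. To see that its hypothesis is sharp, call a class of real tensors of order $d$ \emph{hereditary} if it is closed under scaling, orthogonal transformations of each mode, and taking subtensors.

\begin{theorem}\label{thm:dichotomy}
Consider a hereditary class of tensors of order $d\ge3$. If its pair rank is bounded, then the spectral norm of its rational members can be computed in polynomial time. Otherwise this problem is NP-hard, and it has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}
\begin{proof}
The first case is Theorem~\ref{thm:snorm}. In the second case, Lemma~\ref{thm:decomp} shows that the class has a $p$-universal member for every $p$. One ordering of the modes serves for infinitely many $p$, and hence for all $p$. By Lemma~\ref{thm:universal}(ii), the class contains every $n\times n\times n\times1\times\dots\times1$ tensor in that ordering. In particular it contains the instances~\eqref{eq:clique}.
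\end{proof}

\section{Polynomial-time approximation scheme}\label{sec:ptas}

From now on tensors have order three. Duality alone does not transfer Theorem~\ref{thm:snorm} to the nuclear norm, because a dual certificate for a tensor of small slice rank need not have small slice rank. What duality does give is the following.

\begin{lemma}\label{thm:dual}
Let $\nu$ be the spectral or the nuclear norm. Given $\TT$, a rational basis of a subspace $\BL$, and $\epsilon>0$, consider computing $\max\{\langle\TT,\Z\rangle:\Z\in\BL,\ \nu(\Z)\le1\}$ within $\epsilon\|\TT\|$.

(i) Given a polynomial-time algorithm for $\nu$ on $\BL$, this takes time polynomial in the input size and $\ln\frac1\epsilon$.

(ii) Given an FPTAS for $\nu$ on $\BL$, it takes time polynomial in the input size and $\frac1\epsilon$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\BL$. We must maximize $\langle\Pi\TT,\Z\rangle$ over the convex body $\{\Z:\nu(\Pi\Z)\le1,\ \|\Z-\Pi\Z\|\le1\}$. It lies between two balls about the origin, of inverse polynomial and polynomial radius, and evaluating $\nu$ on $\BL$ decides weak membership in it. For such a body, weak optimization reduces to weak membership in polynomial time~\cite[Section 4.3]{GLS88}; this is (i), as in~\cite{FL16}. There is also a reduction whose running time and inverse query tolerance are polynomial in the input size and $\frac1\epsilon$, due to Liu~\cite[Proposition 2.8]{L07} and restated in~\cite[Theorem 5]{G10}. This is (ii).
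\end{proof}

A symmetry can force the dual certificate to have small slice rank. For orthogonal projections $P,Q,R$ in the three modes, write $\bar P=I-P$ and so on, and put
$$
\Pi_{P,Q,R}\TT:=\TT(P,Q,R)+\TT(P,\bar Q,\bar R)+\TT(\bar P,Q,\bar R)+\TT(\bar P,\bar Q,R).
$$

\begin{lemma}\label{thm:even}
We have $\|\Pi_{P,Q,R}\TT\|_*\le\|\TT\|_*$. If $P,Q,R$ are rational and of fixed ranks, then $\|\Pi_{P,Q,R}\TT\|_*$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Write $\Pi=\Pi_{P,Q,R}$. Since $\Pi\TT=\frac12\big(\TT+\TT(P-\bar P,Q-\bar Q,R-\bar R)\big)$, the orthogonal projection $\Pi$ increases neither norm. Let $\BL$ be its range. As $\langle\Pi\TT,\Z\rangle=\langle\Pi\TT,\Pi\Z\rangle$, we get
$$
\|\Pi\TT\|_*=\max\{\langle\Pi\TT,\Z\rangle:\Z\in\BL,\ \|\Z\|_\sigma\le1\}.
$$
On $\BL$ the slice rank is at most the sum of the ranks of $P,Q,R$. Apply Theorem~\ref{thm:snorm} and Lemma~\ref{thm:dual}(i).
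\end{proof}

The case $P=I$, $Q=R=0$ is the order three result of~\cite{HJL22} for the nuclear norm. For a general tensor of fixed slice rank, we enlarge the projections until the discarded blocks are small.

\begin{algorithm}\label{alg:ptas}
A PTAS for the nuclear norm of $\TT$ with slice rank at most $r$ and a relative error $\epsilon>0$
\begin{enumerate}
\item[1] Find~\eqref{eq:slice} by Lemma~\ref{thm:decomp} with $p=r+1$. Let $\BU_0,\BV_0,\BW_0$ be the spans of the $\ba_i$, the $\bb_j$ and the $\bc_k$. Put $s=p^2+2p$ and $q=\lceil2s/\epsilon\rceil$.
\item[2] For $k=0,1,\dots,q$, compute
\begin{gather*}
\BU_{k+1}=\BU_k+\operatorname{span}\TT(\bullet,\BV_k,\BW_k),\qquad \BV_{k+1}=\BV_k+\operatorname{span}\TT(\BU_k,\bullet,\BW_k),\\
\BW_{k+1}=\BW_k+\operatorname{span}\TT(\BU_k,\BV_k,\bullet).
\end{gather*}
Let $P_k,Q_k,R_k$ be the orthogonal projections onto $\BU_k,\BV_k,\BW_k$.
\item[3] Output $\max_{1\le k\le q}\|\Pi_{P_k,Q_k,R_k}\TT\|_*$, computed by Lemma~\ref{thm:even}.
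\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
The maximum in Algorithm~\ref{alg:ptas} lies between $(1-\epsilon)\|\TT\|_*$ and $\|\TT\|_*$. Hence the nuclear norm of order three tensors with fixed slice rank has a PTAS.
\end{theorem}
\begin{proof}
The number of steps and the dimensions of all subspaces are bounded in terms of $r$ and $\epsilon$. Lemma~\ref{thm:even} thus gives the running time and the upper bound.

Since $\TT$ vanishes on $\BU_0^\perp\times\BV_0^\perp\times\BW_0^\perp$ and the subspaces increase,
\begin{equation}\label{eq:error}
\TT-\Pi_{P_k,Q_k,R_k}\TT=\TT(\bar P_k,Q_k,R_k)+\TT(P_k,\bar Q_k,R_k)+\TT(P_k,Q_k,\bar R_k).
\end{equation}
For the same reason the first summand equals $\TT(\bar P_k,Q_0,R_k)+\TT(\bar P_k,Q_k-Q_0,R_0)$. Cutting these two tensors into matrix slices gives
$$
\|\TT(\bar P_k,Q_k,R_k)\|_*\le\sum_{\bv}\|\bar P_k\TT(\bullet,\bv,\bullet)R_k\|_*+\sum_{\bw}\|\bar P_k\TT(\bullet,\bullet,\bw)Q_k\|_*,
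$$
where $\bv$ and $\bw$ run over orthonormal bases of $\BV_0$ and $\BW_0$.

The matrix $A=\TT(\bullet,\bv,\bullet)$ maps $\BW_k$ into $\BU_{k+1}$ for every $k$. Therefore $\bar P_kAR_k=(P_{k+1}-P_k)A(R_k-R_{k-1})$ for $k\ge1$. These blocks of $A$ occupy mutually orthogonal row spaces and mutually orthogonal column spaces, so
$$
\sum_{k=1}^q\|\bar P_kAR_k\|_*\le\|A\|_*\le\|\TT\|_*.
$$
The same argument applies to $\TT(\bullet,\bullet,\bw)$ and to the other two summands of~\eqref{eq:error}. Each of the at most $s$ basis vectors is used twice. The nuclear norms of~\eqref{eq:error} for $k=1,\dots,q$ thus sum to at most $2s\|\TT\|_*$, and one of them is at most $\epsilon\|\TT\|_*$.
\end{proof}

For two slices in different modes there is an exact formula, which is a semidefinite program once the decomposition is known. Its proof is a norm-preserving completion in the spirit of Parrott~\cite{P78}. Other additivity properties of the nuclear norm can be found in~\cite{GJL25}.

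\begin{proposition}\label{thm:two}
If $\TT(\bx,\by,\bz)=(\ba^{\T}\bx)(\by^{\T}A\bz)+(\bb^{\T}\by)(\bx^{\T}B\bz)$ with $\|\ba\|=\|\bb\|=1$, then
$$
\|\TT\|_*=\min_{\bc}\left(\|A+\bb\bc^{\T}\|_*+\|B-\ba\bc^{\T}\|_*\right).
$$
\end{proposition}
\begin{proof}
Every $\bc$ gives a decomposition of the same tensor. This proves ``$\le$'' and lets us assume that the minimum is attained at $\bc=\boldsymbol0$. The subgradient condition then gives matrices $X,Y$ of spectral norm at most one with $\langle X,A\rangle=\|A\|_*$, $\langle Y,B\rangle=\|B\|_*$ and $X^{\T}\bb=Y^{\T}\ba$. The maps
$$
\hat X\by=\big(X^{\T}\by,(I-XX^{\T})^{1/2}\by\big),\qquad \hat Y\bx=\big(Y^{\T}\bx,(I-YY^{\T})^{1/2}\bx\big)
$$
are isometries. After padding and rotating their second components, we may assume that $\hat X\bb=\hat Y\ba=:\be$. For $\bu,\bv\perp\be$, define
$$
(\alpha\be+\bu)\circ(\beta\be+\bv)=(\alpha\beta-\bu^{\T}\bv)\be+\alpha\bv+\beta\bu.
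$$
This product has identity $\be$. Its squared length is $\alpha^2\beta^2+(\bu^{\T}\bv)^2+\alpha^2\|\bv\|^2+\beta^2\|\bu\|^2$, which is at most the product of the squared lengths of the factors. Hence $\Z(\bx,\by,\bz)=\langle\hat Y\bx\circ\hat X\by,(\bz,\boldsymbol0)\rangle$ has $\|\Z\|_\sigma\le1$, $\Z(\ba,\bullet,\bullet)=X$ and $\Z(\bullet,\bb,\bullet)=Y$. Thus $\|\TT\|_*\ge\langle\TT,\Z\rangle=\|A\|_*+\|B\|_*$.
\end{proof}

\section{NP-hardness of the nuclear norm}\label{sec:hard}

We now reduce the nuclear norm of an arbitrary symmetric tensor $\CS\in\R^{n\times n\times n}$ to nuclear norms at constant slice rank. We first encode $\CS$ in the unique solution of a linear system whose right-hand side has rank one. We then realize this system on a face of the nuclear norm ball. The passage between membership and optimization is used as in~\cite{G10,FL18}.

We need one fact from~\cite[Section 5]{FL18}: a symmetric tensor of order three with nuclear norm at most one is a convex combination of cubes $\bu^{\otimes3}$ of unit vectors. If the tensor lies in $\BV^{\otimes3}$ for a nonzero subspace $\BV$, the vectors can be taken in $\BV$, since its nuclear norm is the same when computed there.

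\subsection{A linear system with a unique solution}

Scale $\CS$ so that $\frac12\le\|\CS\|\le1$. The sum of $(\sigma\bx+\sigma'\by+\sigma\sigma'\bz)^{\otimes3}$ over $\sigma,\sigma'=\pm1$ is $24$ times the symmetric part of $\bx\otimes\by\otimes\bz$. Applying this to each entry gives $\CS=\sum_{k=1}^h\bs_k^{\otimes3}$, with $h=4n^3$ rational vectors of length at most $3$.

Let $m=h+n$. Define $B\in\R^{m\times m}$ by $B\be_k=(\boldsymbol0,\bs_k)$ for $k\le h$ and $B\be_k=\boldsymbol0$ otherwise, so that $B^2=0$. Define the orthogonal matrix $C$ by $C\be_k=\be_{k+1}$ for $k<m$ and $C\be_m=-\be_1$. For an integer $M\ge1$, put
$$
O_0=I+MB,\qquad O_1=I-MB=O_0^{-1},\qquad O_2=C.
$$
Below, $\poly$ stands for a quantity bounded by a fixed polynomial in $n$ and $M$.

Let $\bg_0,\bg_1,\bg_2$ be the standard basis of $\R^3$, with indices modulo $3$. Let $J$ be the set of the twelve pairs $j=(i,t)$ with $i\in\{0,1,2\}$ and $t\in\{\pm\frac12,\pm2\}$. Define $\bv_j\in\R^3$, an injective map $P_j:\R^m\to\R^3\otimes\R^m$, and two constants by
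$$
\bv_j=\bg_i+t\bg_{i+1},\qquad P_j\bq=\bg_i\otimes\bq+t\bg_{i+1}\otimes O_i\bq,\qquad \beta_t=(2+2t^2)^{-1/2},\qquad\gamma_t=\beta_t^4|t|^3.
$$
No two of the $\bv_j$ are parallel. For a tuple $\K=(\K_j)_{j\in J}$ of symmetric $m\times m\times m$ tensors, define a linear map and a norm by
$$
\Lambda\K=\sum_{j\in J}\bv_j\otimes P_j^{\otimes3}\K_j,\qquad \Gamma(\K)=\sum_{j=(i,t)\in J}\gamma_t^{-1}\|P_j^{\otimes3}\K_j\|_*.
$$
Finally let $\K^*_{i,t}=\lambda_t\G_i$, where
$$
\lambda_{\pm1/2}=\tfrac{16}{30},\qquad\lambda_{\pm2}=-\tfrac1{30},\qquad\G_0=\G_2=\sum_{k=1}^m\be_k^{\otimes3},\qquad\G_1=O_0^{\otimes3}\G_0.
$$

\begin{lemma}\label{thm:linear}
(i) $\Lambda\K^*=2\,\bg_0\otimes(\bg_0\otimes\be_1)^{\otimes3}$.

(ii) $\Gamma(\K)\le\poly\cdot\|\Lambda\K\|$ for every $\K$.

(iii) $\Gamma(\K^*)=c_0M^3\|\CS\|_*+O(M^2n^{c_1})$, where $c_0=\sum_t|\lambda_t|(1+|t|^3)/\gamma_t$ and $c_1$ is an absolute constant.
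\end{lemma}
\begin{proof}
The tensor $\Lambda\K$ consists of $m\times m\times m$ blocks indexed by $\{0,1,2\}^4$. Put $\N_{i,k}=\sum_tt^k\K_{i,t}$. For $k=1,2,3$, the block whose first $4-k$ indices are $i$ and whose last $k$ indices are $i+1$ is $\N_{i,k}$ with $O_i$ applied in its last $k$ modes. Every other block with unequal indices is zero or a linear image of one of these $\N_{i,k}$. The block $(i,i,i,i)$ is
\begin{equation}\label{eq:diag}
\N_{i,0}+O_{i-1}^{\otimes3}\N_{i-1,4}.
\end{equation}

(i) The sums $\sum_t\lambda_tt^k$ for $k=0,\dots,4$ are $1,0,0,0,-1$. So only the blocks~\eqref{eq:diag} can be nonzero, and they equal $\G_i-O_{i-1}^{\otimes3}\G_{i-1}$. This is zero for $i=1,2$ and is $2\be_1^{\otimes3}$ for $i=0$.

(ii) Call a tensor small if its Euclidean norm is at most $\poly\cdot\|\Lambda\K\|$. The $O_i$ and their inverses have norm at most $\poly$, so $\N_{i,1},\N_{i,2},\N_{i,3}$ are small. Our four values of $t$ satisfy $t^4=\frac{17}4t^2-1$. Hence~\eqref{eq:diag} shows that each $\N_{i,0}-O_{i-1}^{\otimes3}\N_{i-1,0}$ is small. Composing these three relations and using $O_2O_1O_0=C$, we see that $(I-C^{\otimes3})\N_{0,0}$ is small. Since $C^m=-I$, the inverse of $I-C^{\otimes3}$ is $\frac12\sum_{k=0}^{m-1}(C^{\otimes3})^k$, of norm at most $m/2$. So $\N_{0,0}$ is small, and then so are $\N_{1,0}$ and $\N_{2,0}$. Inverting a fixed $4\times4$ Vandermonde matrix shows that every $\K_j$ is small. Nuclear and Euclidean norms differ by a factor of at most $\poly$, which proves the claim.

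(iii) Up to vectors of length at most $3$, the vectors $P_{0,t}\be_k$, $P_{1,t}O_0\be_k$ and $P_{2,t}\be_k$ are $Mt\,\bg_1\otimes B\be_k$, $M\bg_1\otimes B\be_k$ and $\boldsymbol0$. Moreover $\sum_k(\bg_1\otimes B\be_k)^{\otimes3}$ is $\CS$ padded with zeros. Cubing and summing over $k$ gives the estimate.
\end{proof}

\subsection{A face of the nuclear norm ball}

Write $\bx=(\ba,\bx')=(\ba,\bc,\bxi)$ and $\by=(\bb,\by')=(\bb,\bd,\bet)$ for vectors in $\R^3\times\R^J\times\R^{3m}$, where $\bxi=\sum_i\bg_i\otimes\bxi_i$. The bilinear map
$$
\Phi(\bx,\by)=\big(\ba\otimes\bb,\ \ba\otimes\by',\ \bb\otimes\bx',\ \langle\bx',\by'\rangle\big)
$$
satisfies
$$
\|\bx\|^2\|\by\|^2-\|\Phi(\bx,\by)\|^2=\|\bx'\|^2\|\by'\|^2-\langle\bx',\by'\rangle^2=:\Delta(\bx,\by)\ge0.
$$
For $j=(i,t)$ and a unit vector $\bu\in\R^{3m}$, consider the unit vector $\bw_j(\bu)=\beta_t(\bv_j,\be_j,|t|\bu)$. An \emph{atom} is a unit rank-one tensor
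$$
\bw\otimes\bw\otimes\Phi(\bw,\bw)\quad\mbox{with } \bw=\bw_j(\bu)\mbox{ and }\bu\in\operatorname{range}P_j.
$$

\begin{lemma}\label{thm:face}
There are an absolute constant $\theta\in(0,\frac12]$ and a rational tensor $\Z_0$ with $\|\Z_0\|_\sigma=1$, computable in polynomial time, with the following properties. Every atom has inner product $1$ with $\Z_0$. Every unit rank-one tensor that has inner product $1-\delta$ with $\Z_0$ is within Euclidean distance $\poly\cdot\delta^\theta$ of an atom.
\end{lemma}
\begin{proof}
Consider the equations
\begin{gather}
\ba\otimes\by=\bb\otimes\bx,\quad \langle\ba,\bb\rangle=\langle\bx',\by'\rangle,\quad \bb\otimes\Big(\ba-\sum_jc_j\bv_j\Big)=0,\quad c_j(\bb\times\bv_j)=\boldsymbol0\ \ (j\in J),\label{eq:label}\\
b_i\bxi_{i+1}=b_{i+1}O_i\bxi_i\quad(i=0,1,2),\label{eq:link}
\end{gather}
where $\times$ is the cross product. All of them are linear in $\Phi=\Phi(\bx,\by)$. Write them as $H\Phi=\boldsymbol0$, and let $H_1$ be the rows of $H$ that give~\eqref{eq:label}. Put $\kappa=\|H\|^{-2}$, so that $1\le1/\kappa\le\poly$, and define
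$$
\Z_0(\bx,\by,\bz)=\bz^{\T}(I-\kappa H^{\T}H)\Phi(\bx,\by).
$$
The matrix $I-\kappa H^{\T}H$ has its eigenvalues in $[0,1]$. For unit $\bx,\by$, the vector $\bq=(I-\kappa H^{\T}H)\Phi$ therefore satisfies
\begin{equation}\label{eq:defect}
\|\bq\|^2\le1-\Delta-\kappa\|H\Phi\|^2.
\end{equation}
Thus $\|\Z_0\|_\sigma\le1$. For an atom, $\bx=\by=\bw$ satisfies $\Delta=0$, \eqref{eq:label} and~\eqref{eq:link}, so its inner product with $\Z_0$ is $1$.

We next locate the zeros of $F=\Delta+\|H_1\Phi\|^2$ among pairs of unit vectors. If $\ba=\boldsymbol0$ at such a zero, the first two equations of~\eqref{eq:label} give $\bb=\boldsymbol0$ and $\Delta=1$, which is impossible. So $\ba\ne\boldsymbol0$, and these equations give $\by=\pm\bx$ and $\|\ba\|^2=\|\bx'\|^2=\frac12$. By the third equation some $c_j$ is nonzero. By the fourth, $\bb$ is parallel to $\bv_j$ and all other entries of $\bc$ vanish. Hence $\ba=c_j\bv_j$, $|c_j|=\beta_t$ and $\|\bxi\|=\beta_t|t|$. Every zero is therefore of the form $(\pm\bw_j(\bu),\pm\bw_j(\bu))$ with $\|\bu\|=1$.

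The function $F$ does not involve the $O_i$, and it is unchanged when one orthogonal map is applied to both $\bxi$ and $\bet$. Restricting $\bxi$ and $\bet$ to a plane that contains them thus gives one fixed polynomial on the product of two unit spheres in $\R^{17}$. The \L ojasiewicz inequality~\cite[Section 2.6]{BCR98} for this polynomial provides absolute constants $c$ and $\theta\in(0,\frac12]$ such that every pair of unit vectors is within $cF^\theta$ of a zero of $F$.

Now let $\Z_0(\bx,\by,\bz)=1-\delta$ for unit vectors, and call a quantity small if it is at most $\poly\cdot\delta^\theta$. As $\delta\le2$, the number $\sqrt\delta$ is small. By~\eqref{eq:defect}, $\Delta+\kappa\|H\Phi\|^2\le2\delta$. Moreover $\|\bz-\bq\|^2\le2\delta$ and $\|\bq-\Phi\|^2\le\kappa\|H\Phi\|^2\le2\delta$. Hence $\|\bz-\Phi\|$ and $F^\theta$ are small. After sign changes that preserve $\bx\otimes\by\otimes\bz$, both $\bx$ and $\by$ are at a small distance from some $\bw=\bw_j(\bu)$, where $j=(i,t)$.

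It follows that $\|H\Phi(\bw,\bw)\|$ is small. Equations $i$ and $i+1$ of~\eqref{eq:link} then show that $\|\bu_{i+1}-tO_i\bu_i\|$ and $\|\bu_{i+2}\|$ are small. So $\bu$ is at a small distance from $P_j\bu_i$, and at most twice that distance from a unit vector in the range of $P_j$. The atom given by this unit vector is at a small distance from $\bx\otimes\by\otimes\bz$.
\end{proof}

\subsection{The reduction}

\begin{theorem}\label{thm:hard}
Computing the nuclear norm of order three tensors of slice rank at most $37$ is NP-hard under Turing reductions, even with an inverse polynomial relative error. In particular, there is no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}
\begin{proof}
Call the coordinates $\bxi$ of the first mode, $\bet$ of the second, and $(\ba\otimes\bet,\bb\otimes\bxi)$ of the third \emph{main}. The main block of a tensor is its part that is main in all three modes. Let $\iota$ be the linear map that sends $\bv\otimes\bu\otimes\bu'\otimes\bu''$ to the tensor with main block $\bu\otimes\bu'\otimes(\bv\otimes\bu'',\bv\otimes\bu'')$ and zeros elsewhere. It multiplies Euclidean norms by $\sqrt2$.

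For $\bw=\bw_j(\bu)$, the non-main parts of $\bw$ and $\Phi(\bw,\bw)$ depend only on $j$ and are multiples of rational vectors. They span rational subspaces $\BU$ and $\BW$ of dimension at most $12$. Let $\BL_0$ be the space of tensors that vanish on $\BU^\perp\times\BU^\perp\times\BW^\perp$. Its members have zero main block and slice rank at most $36$. The atom given by $j$ and $\bu$ lies in $\iota(\gamma_t\bv_j\otimes\bu^{\otimes3})+\BL_0$. Together with the fact quoted from~\cite{FL18}, this gives two statements.
\begin{itemize}
\item[(a)] Every convex combination of atoms lies in $\iota(\Lambda\K)+\BL_0$ for some $\K$ with $\Gamma(\K)\le1$.
\item[(b)] If $\Gamma(\K)=1$, then $\iota(\Lambda\K)+\BL_0$ contains a convex combination of atoms. Its atoms of type $j$ have total weight $\gamma_t^{-1}\|P_j^{\otimes3}\K_j\|_*$.
\end{itemize}

By Lemma~\ref{thm:linear}(i), $\E=\iota(\Lambda\K^*)$ has rank one and $\|\E\|^2=8$. Hence every tensor in $\BL=\BL_0+\R\E$ has slice rank at most $37$. For $0<\epsilon<1$, let
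$$
v=\max\left\{\left\langle\Z_0+\tfrac\epsilon8\E,\TT\right\rangle:\TT\in\BL,\ \|\TT\|_*\le1\right\}.
$$
We claim that
\begin{equation}\label{eq:value}
1\le\frac{v-1}{\epsilon}\,\Gamma(\K^*)\le1+\poly\cdot\epsilon^\theta.
\end{equation}
The lower bound follows from (b) applied to $\K^*/\Gamma(\K^*)$.

For the upper bound, let $\TT\in\tau\E+\BL_0$ be optimal. Then $v=\langle\Z_0,\TT\rangle+\epsilon\tau\le1+\epsilon\tau$. Since $v\ge1$ and $\|\TT\|\le1$, we have $0\le\tau\le1$ and $\langle\Z_0,\TT\rangle\ge1-\epsilon$. Write $\TT$ as a convex combination of unit rank-one tensors, and replace each of them by the atom from Lemma~\ref{thm:face}. By the concavity of $\delta^\theta$, the resulting tensor $\TT'$ satisfies $\|\TT-\TT'\|\le\poly\cdot\epsilon^\theta$. Let $\K$ be given by (a) for $\TT'$. Comparing main blocks gives $\|\Lambda(\tau\K^*-\K)\|\le\poly\cdot\epsilon^\theta$. By Lemma~\ref{thm:linear}(ii),
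$$
\tau\,\Gamma(\K^*)\le\Gamma(\K)+\Gamma(\tau\K^*-\K)\le1+\poly\cdot\epsilon^\theta,
$$
which proves~\eqref{eq:value}.

Suppose now that an FPTAS for slice rank at most $37$ is available as an oracle, and let $0<\zeta<1$. Since $\|\CS\|_*\ge\frac12$, Lemma~\ref{thm:linear}(iii) lets us choose $M$ polynomial in $n/\zeta$ so that $\Gamma(\K^*)/(c_0M^3)$ approximates $\|\CS\|_*$ with relative error $\zeta$. Next choose $1/\epsilon$ polynomial in $n/\zeta$ so that the right side of~\eqref{eq:value} is at most $1+\zeta$. We have $v-1\ge\epsilon/\poly$, so Lemma~\ref{thm:dual}(ii) computes $v-1$ with relative error $\zeta$ in polynomial time. Altogether $\epsilon/\big(c_0M^3(v-1)\big)$ gives $\|\CS\|_*$ with relative error $O(\zeta)$.

We thus have an FPTAS for the nuclear norm of all symmetric tensors. Apply Lemma~\ref{thm:dual}(ii) once more, to the subspace of symmetric tensors. There the nuclear norm ball is the convex hull of the cubes of unit vectors, so we can maximize a cubic form on the sphere with any inverse polynomial error. By~\eqref{eq:clique} this determines the clique number of a graph.
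\end{proof}

\section{Concluding remarks}\label{sec:end}

Assuming $\mathrm{P}\ne\mathrm{NP}$, the spectral norm on a hereditary class of any fixed order is tractable exactly when the pair rank is bounded. For order three this means bounded slice rank, of which one fixed dimension is a special case. On the same order three classes the nuclear norm can be approximated to any fixed accuracy, and in general this cannot be improved to an FPTAS. There is no conflict with the equivalence of dual norms in~\cite{FL16}, since the dual of the spectral norm restricted to a subspace is a quotient of the nuclear norm and need not be its restriction.

Several questions remain. We have not tried to minimize the constant $37$, and Proposition~\ref{thm:two} makes slice rank three the first case to examine. We do not know whether the PTAS extends to higher-order tensors of fixed pair rank. Finally, our algorithms rest on symbolic real algebraic geometry and have not been implemented; a practical method for small slice rank is still to be found.

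\end{document}
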